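# Order-Based Structure Learning for Zero-Inflated Count Data without Likelihood Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the order-based penalized likelihood score for zero-inflated Poisson directed acyclic graph (DAG) models. The score is known to be consistent under a likelihood regularity assumption. For the usual parameter spaces, that assumption fails as soon as one variable raises the Poisson rate of another. We remove it. For every network, the score separates correct from incorrect orderings with exponentially small error probability. With a penalty of $c_0\log n$ per parameter, it recovers the graph almost surely whenever $c_0>(2-q)(d+2)$, where $d$ is the maximum in-degree and the counts have finite moments of order $q\in[0,2]$. Thus every $c_0>0$ works under finite variance, and $c_0>2d+4$ works with no moment condition. We show that the moment order two cannot be lowered and that linear growth in $d$ is necessary. In particular, the Bayesian information criterion (BIC) is inconsistent for a fixed network with ten nodes. A penalty $\kappa_n$ per parameter is consistent for all networks if and only if $\kappa_n/\log n\to\infty$ and $\kappa_n/n\to0$.

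## 1 Introduction

We consider the recovery of a DAG from multivariate counts with excess zeros. In the zero-inflated Poisson Bayesian network (ZIPBN) of Choi et al. (2020), the log-odds of an excess zero and the log-rate of each variable are linear in the counts of its parents. The graph of this model is identifiable. Taskin et al. (2026) estimate it by maximizing a BIC-type score over variable orderings. Their Theorem 1 shows that, with probability tending to one, the score prefers correct orderings and selects the true graph under each of them.

That theorem assumes that the log-likelihood class of every candidate graph is Glivenko–Cantelli, that its maximizers exist, and that Wilks' theorem applies to every overfitted graph. These requirements exclude much of the model. Call an edge *activating* if its log-rate coefficient is positive. When the parameter spaces are unrestricted or are boxes around the origin, a single activating edge violates the assumption (Section A6). Two consecutive activating edges can produce a count with infinite mean.

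We prove consistency of the same score for every ZIPBN (Theorem 1). The statement about orderings needs no regularity or moment condition, and its error probability decays exponentially. Graph recovery holds almost surely for every penalty constant if the counts have finite variance. For heavier tails, it holds once the constant exceeds an explicit threshold.

This threshold cannot be dropped. For every penalty constant, we construct a fixed network whose true graph fails to maximize the score with probability tending to one. For small constants, such networks exist with finite moments of any prescribed order below two (Theorem 2). Together, these results determine exactly which penalty sequences are consistent over the whole model (Corollary 2).

## 2 Preliminaries

### 2.1 Consistency of structure learning

**Structure learning on count data.** Identifiability of zero-inflated count DAGs is due to Choi et al. (2020) and Choi and Ni (2023). We need it in a form that also covers limits of models. We obtain this by detecting sinks through second differences of the log-probability, an idea also used by Song et al. (2026). Among likelihood-based results, Gao et al. (2026) prove consistency of a plug-in BIC for Poisson thinning models under regularity conditions. Deng et al. (2026) give finite-sample guarantees for generalized linear DAGs. They allow the dimension to grow, but they require bounded variables or exponential tails and do not treat zero inflation. The closest result to ours is Theorem 1 of Taskin et al. (2026).

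**Likelihood ratios without regularity.** Classical consistency proofs for BIC, such as that of Haughton (1988), use the fact that an overfitted likelihood ratio is bounded in probability. For logistic regression in dimension $D\ge3$, Chardon et al. (2026) show that the worst case over all designs is instead of order $D\log(en/D)$. Their worst-case design may depend on $n$. In our setting, the covariates come from one fixed ZIPBN, the response is unbounded, and two fitted models are compared.

**Tools.** We use two ideas from the literature on logistic regression. One is to bound a likelihood ratio by the sum of maximized likelihoods of Shtarkov (1987). The other is to isolate a few observations on a moment curve by a polynomial. Our treatment of underfitting follows the envelope and bracketing arguments of Wald (1949) and Wong and Shen (1995). We also use the cutting theorem of Chazelle and Friedman (1990) and a determinant argument in the style of Lai and Wei (1982).

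### 2.2 Notation

For a DAG $G$ on $[p]=\{1,\dots,p\}$, let $|G|$ be its number of edges, $\mathrm{Pa}_j(G)$ the parent set of node $j$, and $\mathcal L(G)$ its set of topological orderings. Inclusion of graphs refers to edge sets. For an ordering $\sigma$, let $\mathcal G_p^\sigma=\{G:\sigma\in\mathcal L(G)\}$. We write $\mathrm{ZIP}(a,b)$ for the distribution on $\mathbb N_0$ with mass function

$$
f(y;a,b)=\eta\,\mathbf 1\{y=0\}+(1-\eta)\,\mathrm{Poi}(y;\lambda),\qquad \eta=\frac{e^a}{1+e^a},\quad \lambda=e^b .
$$

A draw from the point mass at zero is called *inflated*. The letters $c,C$ denote positive constants that may depend on the network but not on the sample size.

## 3 Order-based structure learning without likelihood regularity

### 3.1 Model specification and consistency

**Single DAG estimation.** A ZIPBN on $G$ with parameter $\Theta$ has mass function

$$
p_G(x;\Theta)=\prod_{j=1}^p f\Big(x_j;\ \delta_j+\sum_{h\in \mathrm{Pa}_j(G)}\alpha_{jh}x_h,\ \ \gamma_j+\sum_{h\in \mathrm{Pa}_j(G)}\beta_{jh}x_h\Big).
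$$

Given observations $x^1,\dots,x^n$ and a penalty $\kappa_n\ge0$, define

$$
Q_n(G)=2\sup_{\Theta\in\Omega_G}\sum_{i=1}^n\log p_G(x^i;\Theta)-(2|G|+2p)\kappa_n,
\qquad
\mathrm{OBS}(\sigma)=\max_{G\in\mathcal G_p^\sigma}Q_n(G).
$$

Let $\widehat G_\sigma$ be any graph attaining the maximum. The score of Taskin et al. (2026) corresponds to $\kappa_n=c_0\log n$, and $c_0=1$ gives BIC. The supremum is finite and need not be attained.

By default, $\Omega_G=\mathbb R^{2|G|+2p}$. Theorem 1 and Corollary 1 also hold, with the same proofs, when the node-wise parameter spaces are restricted in any way that retains the true parameter under the true graph.

**Assumption 1 (Causal minimality).** The observations are i.i.d. copies of $\mathsf X\sim p^*=p_{G^*}(\cdot\,;\Theta^*)$ for a fixed ZIPBN, and $(\alpha^*_{jh},\beta^*_{jh})\ne(0,0)$ for every edge $h\to j$ of $G^*$.

This assumption only specifies the model and its graph. Let $d$ be the maximum in-degree of $G^*$. Candidate graphs may have any in-degree.

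**Theorem 1.** *Suppose that Assumption 1 holds and $\kappa_n=o(n)$.*

1. *There are $c,C>0$ such that, with probability at least $1-Ce^{-cn}$,*
$$
\mathrm{OBS}(\sigma)-\mathrm{OBS}(\tau)\ge cn\quad\text{and}\quad \widehat G_\sigma\supseteq G^*
\qquad\text{for all }\sigma\in\mathcal L(G^*),\ \tau\notin\mathcal L(G^*).
$$
2. *Let $q\in[0,2]$ satisfy $\mathbb E\,\mathsf X_j^q<\infty$ for all $j$, which is no restriction when $q=0$. If*
$$
\liminf_{n\to\infty}\frac{\kappa_n}{\log n}>(2-q)(d+2),
$$
*then almost surely, for all large $n$, $G^*$ is the unique maximizer of $Q_n$. In particular, $\widehat G_\sigma=G^*$ for every $\sigma\in\mathcal L(G^*)$.*

All proofs are in Section A. The main step is the following substitute for Wilks' theorem.

Fix a node $j$ and a set $S\supseteq\mathrm{Pa}_j(G^*)$ that contains neither $j$ nor any of its descendants. Put $D=|S|+1$, $z_i=(1,x^i_S)\in\mathbb R^D$ and $Y_i=x^i_j$. Absorb the intercepts into $\theta=(\alpha,\beta)\in\mathbb R^{2D}$, and let $\theta^*$ be the true parameter padded with zeros. Define

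$$
\Lambda_n(\theta)=\sum_{i=1}^n\log\frac{f(Y_i;z_i^\top\alpha,z_i^\top\beta)}{f(Y_i;z_i^\top\alpha^*,z_i^\top\beta^*)} .
$$

**Proposition 1.** *If $q\in[0,2]$ and $\mathbb E\,\mathsf X_h^q<\infty$ for all $h\in S$, then almost surely*

$$
\sup_{\theta\in\mathbb R^{2D}}\Lambda_n(\theta)\le(2-q)D\log n+O(\log\log n).
$$

**Remark 1.** For unrestricted parameter spaces or boxes around the origin, the regularity assumption of Taskin et al. (2026) forbids activating edges. Finite variance holds whenever no two activating edges are consecutive. Both facts are proved in Section A6. For these spaces, the case $q=2$ of Theorem 1 therefore already contains their theorem strictly. For other parameter spaces, their conclusion follows from part (1) and the Wilks property that they assume.

**Multiple DAG estimation.** Consider a fixed number $K$ of datasets with sizes $n_k$ and true graphs $G^{(k)}$. Let $\mathrm{JOBS}=\sum_k\mathrm{OBS}^{(k)}$, where dataset $k$ is scored with penalty $\kappa_{n_k}$.

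**Corollary 1.** *Suppose that each dataset satisfies Assumption 1, that $\kappa_n=o(n)$, and that $\min_kn_k\to\infty$. Let $\sigma\in\bigcap_k\mathcal L(G^{(k)})$ and $\tau\notin\bigcap_k\mathcal L(G^{(k)})$.*

1. *If $\log\max_kn_k=o(\min_kn_k)$, then $\mathbb P\{\mathrm{JOBS}(\sigma)>\mathrm{JOBS}(\tau)\}\to1$.*
2. *If each dataset satisfies the conditions of Theorem 1(2), the same holds for arbitrary relative sample sizes, and $\mathbb P\{\widehat G^{(k)}_\sigma=G^{(k)}\text{ for all }k\}\to1$.*

### 3.2 The minimal penalty

We say that the score *overfits* a network if there is a DAG $G'\supsetneq G^*$ with $\mathbb P\{Q_n(G')>Q_n(G^*)\}\to1$. In that case $\mathbb P\{\widehat G_\sigma=G^*\}\to0$ for every $\sigma\in\mathcal L(G')\subseteq\mathcal L(G^*)$. The same is true when $\sigma$ is chosen to maximize $\mathrm{OBS}$.

**Theorem 2.** *Let $\kappa_n=c_0\log n$.*

1. *For every integer $r\ge1$ and every $c_0<r$, the score overfits a ZIPBN with $2r+6$ nodes and maximum in-degree $2r+1$.*
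2. *For every $q\in(0,2)$, there is a ZIPBN with eight nodes and finite $q$th moments that the score overfits for all sufficiently small $c_0>0$.*

Taking $r=2$ in part (1) shows that BIC is inconsistent for a network with ten nodes. More generally, for $d\ge3$, the critical value of $c_0$ over all networks of in-degree at most $d$ lies between $\lfloor(d-1)/2\rfloor$ and $2d+4$. By part (2), two is the smallest moment order that makes every $c_0>0$ consistent.

**Corollary 2.** *We have $\mathbb P\{\widehat G_\sigma=G^*\}\to1$ for every ZIPBN and every $\sigma\in\mathcal L(G^*)$ if and only if $\kappa_n/\log n\to\infty$ and $\kappa_n/n\to0$.*

## 4 Limitations

**Fixed dimension and exact optimization.** As in Taskin et al. (2026), the network is fixed and the score is maximized exactly. We do not analyze stepwise parent selection or hill climbing.

**The critical constant.** Our upper and lower bounds differ by a factor that tends to four as $d$ grows. We do not determine the exact constant.

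**Size of the counterexamples.** The networks in Theorem 2(1) generate extremely large counts, and both constructions are asymptotic. They mark the limits of what can be proved for the model and do not suggest that BIC fails on typical data.

---

# Supplementary material

## A Proofs

### A1 Proof of Theorem 1

Let $s(y)=\mathrm{Poi}(y;y)$, with $s(0)=1$, be the saturated likelihood. Then $f(y;a,b)\le s(y)$ for all $a,b$. The log-likelihood need not be integrable, but its distance from $\log s$ always has light tails.

**Lemma A1.** *Let $f=f(\cdot\,;a,b)$, $T\ge1$, and $\mathcal Y=\{y:s(y)\le e^Tf(y)\}$. Then $\mathcal Y$ is finite, and*

$$
\sum_y\sqrt{s(y)f(y)}\le4,\qquad \sum_{y\notin\mathcal Y}f(y)\le4e^{-T/2},\qquad \sum_{y\in\mathcal Y}s(y)\le4\sqrt T .
$$

*Proof.* Put $h(y)=\log\{s(y)/\mathrm{Poi}(y;\lambda)\}=y\log(y/\lambda)-y+\lambda$. For $P\sim\mathrm{Poi}(\lambda)$, the Chernoff bounds for the two tails give $\mathbb P\{h(P)>t\}\le2e^{-t}$. Hence $\mathbb Ee^{h(P)/2}\le3$. Since $\sqrt{f(y)}\le\mathbf 1\{y=0\}+\sqrt{\mathrm{Poi}(y;\lambda)}$, the first bound follows. Markov's inequality gives the second.

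Every positive $y\in\mathcal Y$ satisfies $(\sqrt y-\sqrt\lambda)^2\le h(y)\le T$, so $\mathcal Y$ is finite. For $y\ge1$ we have $s(y)\le(2\pi y)^{-1/2}\le\sqrt y-\sqrt{y-1}$. Telescoping bounds the third sum by $2\sqrt T+2$. ∎

**Lemma A2.** *There is $\Delta\in(0,1)$ such that $\sum_x\sqrt{p_G(x;\Theta)p^*(x)}\le1-\Delta$ for all $G\not\supseteq G^*$ and all $\Theta$.*

*Proof.* Otherwise, for some $G\not\supseteq G^*$, a sequence $p_G(\cdot\,;\Theta_m)$ converges to $p^*$ in total variation. Fix $\tau\in\mathcal L(G)$. Let $\pi_j(\cdot\mid x)$ be the conditional mass function, under $p^*$, of $\mathsf X_j$ given its predecessors in $\tau$. Since $p^*$ has full support, $\pi_j$ is a pointwise limit of ZIP kernels. It therefore depends on $x$ only through $\mathrm{Pa}_j(G)$, and it satisfies

$$
3\,\pi_j(1\mid x)\,\pi_j(3\mid x)=2\,\pi_j(2\mid x)^2. \tag{A1}
$$

Let $j$ be last in $\tau$. Set $x_j=t$ and all other coordinates equal to one. By (A1), the second difference of $\log\{t!\,p^*(x)\}$ at $t=1,2,3$ is zero.

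Now factorize $p^*$ along $G^*$. The factor of node $j$, multiplied by $t!$, contributes an affine function of $t$. The function $\log f(1;a,b)=b-e^b-\log(1+e^a)$ is strictly concave. By Assumption 1, each child of $j$ thus contributes a strictly concave function of $t$. The other factors are constant. Hence $j$ has no children in $G^*$.

Summing out $x_j$ and repeating the argument shows that $\tau\in\mathcal L(G^*)$. Each $\pi_j$ is then the true kernel. It depends on every true parent, because $(a,b)\mapsto f(\cdot\,;a,b)$ is injective. Thus $G\supseteq G^*$, a contradiction. ∎

*Proof of part (1).* Let $\bar s(x)=\prod_js(x_j)$. Applying Lemma A1 in reverse topological order gives $\sum_x\sqrt{\bar s(x)p^*(x)}\le4^p$. Choose a finite nonempty set $B$ such that the terms with $x\notin B$ sum to at most $\Delta/4$.

For each $G\not\supseteq G^*$ and each $\Theta$, define an envelope $u\ge p_G(\cdot\,;\Theta)$ as follows. Outside $B$, let $u=\bar s$. On $B$, obtain $\sqrt u$ by rounding $\sqrt{p_G(\cdot\,;\Theta)}$ up to a multiple of $\Delta/(4|B|)$. Only finitely many envelopes arise. By Lemma A2, each satisfies $\sum_x\sqrt{u(x)p^*(x)}\le1-\Delta/2$. Markov's inequality gives

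$$
\mathbb P\Big\{\prod_{i=1}^n\frac{u(x^i)}{p^*(x^i)}\ge e^{-n\Delta/2}\Big\}\le e^{n\Delta/4}(1-\Delta/2)^n\le e^{-n\Delta/4}.
$$

The maximized likelihood under $G^*$ is at least $\prod_ip^*(x^i)$. Hence, with probability at least $1-Ce^{-n\Delta/4}$,

$$
Q_n(G^*)-Q_n(G)\ge n\Delta-2|G^*|\kappa_n\qquad\text{for all }G\not\supseteq G^*. \tag{A2}
$$

The right side exceeds $n\Delta/2$ for large $n$, and small $n$ are absorbed into $C$. If $\sigma\in\mathcal L(G^*)$, then $G^*\in\mathcal G_p^\sigma$. If $\tau\notin\mathcal L(G^*)$, no graph in $\mathcal G_p^\tau$ contains $G^*$. Both claims follow. ∎

*Proof of part (2).* By (A2) and the Borel–Cantelli lemma, it remains to treat the finitely many $G\supsetneq G^*$. In $Q_n(G)-Q_n(G^*)$, nodes with unchanged parent sets cancel. Suppose node $j$ has $m\ge1$ extra parents. They are not descendants of $j$ in $G^*$, because $G$ is acyclic. By Proposition 1, node $j$ contributes at most

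$$
2(2-q)(d+m+1)\log n+O(\log\log n)-2m\kappa_n .
$$

This is eventually negative, since $d+m+1\le m(d+2)$. ∎

### A2 Proof of Proposition 1

We first prove a bound that holds for every design and use it to localize $\theta$. We then apply it only to observations with very large covariates, and handle the others by smoothness.

Given the $z_i$, the $Y_i$ are independent with mass functions $f_i(\cdot\,;\theta^*)$, where $f_i(y;\theta)=f(y;z_i^\top\alpha,z_i^\top\beta)$. For $T\ge1$, let $\mathcal Y_i$ be the set in Lemma A1 for $f_i(\cdot\,;\theta^*)$. Let $\bar f_i(\cdot\,;\theta)$ be obtained from $f_i(\cdot\,;\theta)$ by merging all outcomes outside $\mathcal Y_i$ into one outcome.

We use the following form of the cutting theorem (Chazelle and Friedman, 1990; Chazelle, 1993). *Given $k$ hyperplanes in $\mathbb R^D$ and $1\le r\le k$, the space can be covered by at most $C_Dr^D$ full-dimensional, possibly unbounded simplices, the interior of each meeting at most $k/r$ of the hyperplanes.*

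**Lemma A3.** *Fix $z_1,\dots,z_m$, a number $H\ge\max(1,m\sqrt T)$, and a cube $\mathcal B=\{\theta:\|\theta-\theta^*\|_\infty\le\rho\}$. Then $\mathbb R^{2D}$ is covered by at most $C_D'H^{2D}$ sets $\mathcal C$, each satisfying*

$$
\sum_{y_1,\dots,y_m}\ \sup_{\theta\in\mathcal C}\prod_{i=1}^m\bar f_i(y_i;\theta)\le e^{12},
\qquad \operatorname{diam}_\infty(\mathcal C\cap\mathcal B)\le\rho/H .
$$

*Proof.* If $m=0$, use a grid on $\mathcal B$ together with the complement of $\mathcal B$. Let $m\ge1$, and let $\mu_1,\dots,\mu_m$ be atomless measures on $\mathbb R$ of mass at most $8\sqrt T$. Form two families of hyperplanes in $\mathbb R^D$:

- For each $i$, choose at most $8mH$ points $t$ that cut $\mathbb R$ into intervals of $\mu_i$-measure less than $1/m$. Take the hyperplanes $\{v:z_i^\top v=t\}$.
- For each coordinate, take at most $4mH$ coordinate hyperplanes that cut a given cube of side $2\rho$ into slices of width less than $\rho/(2mH)$.

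Small shifts make all these hyperplanes distinct. By the cutting theorem, $\mathbb R^D$ is covered by $O(H^D)$ convex cells $A$, each with interior meeting at most $m$ of them. If $k_i$ of these belong to index $i$, then $\mu_i(z_i^\top A)\le(k_i+1)/m$. Hence $\sum_i\mu_i(z_i^\top A)\le2$. Similarly, the intersection of $A$ with the cube has diameter at most $(m+1)\rho/(2mH)\le\rho/H$.

For $\alpha$, apply this construction with every $\mu_i$ equal to the logistic distribution $\mu$. For $\beta$, apply it with

$$
\nu_i(db)=\sum_{y\in\mathcal Y_i}\big|\partial_b\,\mathrm{Poi}(y;e^b)\big|\,db .
$$

Each function $b\mapsto\mathrm{Poi}(y;e^b)$ is unimodal with supremum $s(y)$, so $\nu_i(\mathbb R)\le8\sqrt T$ by Lemma A1.

Let $\mathcal C=A\times B$ be a product of the resulting cells, and fix $\theta_0\in\mathcal C$. With $\eta_0,\lambda_0$ denoting the values at $\theta_0$,

$$
f_i(y;\theta)-f_i(y;\theta_0)=(\eta-\eta_0)\big[\mathbf 1\{y=0\}-\mathrm{Poi}(y;\lambda_0)\big]+(1-\eta)\big[\mathrm{Poi}(y;\lambda)-\mathrm{Poi}(y;\lambda_0)\big].
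$$

Therefore

$$
\sum_{y\in\mathcal Y_i}\sup_{\theta\in\mathcal C}|f_i(y;\theta)-f_i(y;\theta_0)|\le2\mu(z_i^\top A)+\nu_i(z_i^\top B).
$$

The probability of the merged outcome varies by at most the same amount. Thus $\sum_y\sup_{\mathcal C}\bar f_i\le1+4\mu(z_i^\top A)+2\nu_i(z_i^\top B)$. The product over $i$ is at most $e^{12}$. ∎

**Lemma A4.** *Without any moment condition, almost surely for all large $n$, every $\theta$ with $\Lambda_n(\theta)\ge0$ satisfies $\|\theta-\theta^*\|_\infty\le C\sqrt{\log n/n}$.*

*Proof.* Let $\mathcal Z$ consist of the $D$ vectors $(1,x_S)$ for which $x_S$ is zero or a coordinate vector. They form a basis of $\mathbb R^D$, and each has positive probability.

Apply Lemma A3 to the observations with $z_i\notin\mathcal Z$, taking $T=8\log n$ and $H=n\sqrt T$. The supremum of their merged likelihood ratio has conditional expectation at most $CH^{2D}$. By Lemma A1, some $Y_i$ lies outside $\mathcal Y_i$ with probability at most $4n^{-3}$. By Markov's inequality and Borel–Cantelli, these observations eventually contribute at most $(2D+2)\log n$ to $\Lambda_n(\theta)$, uniformly in $\theta$.

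For the remaining observations, write

$$
f(y;a,b)\propto\exp(\omega\mathbf 1\{y=0\}+by)/y!,\qquad \omega=\log(1+e^{a+e^b}).
$$

This is part of a minimal exponential family whose log-partition function is finite on $\mathbb R^2$. For $z\in\mathcal Z$, let $u_z$ be the difference between the values of $(\omega,b)$ under $\theta$ and under $\theta^*$. Eventually at least $cn$ observations have $z_i=z$. By the law of the iterated logarithm, their centered sufficient statistic eventually has norm at most $\sqrt{n\log n}$. The log-partition function is convex with positive definite Hessian, so these observations contribute at most

$$
\|u_z\|\sqrt{n\log n}-cn\min(\|u_z\|,\|u_z\|^2)\le C\log n-\tfrac c2\,n\min(\|u_z\|,\|u_z\|^2).
$$

Hence $\Lambda_n(\theta)\ge0$ forces $\|u_z\|\le C\sqrt{\log n/n}$ for every $z\in\mathcal Z$. The map $(a,b)\mapsto(\omega,b)$ is a diffeomorphism onto $(0,\infty)\times\mathbb R$, and $\mathcal Z$ is a basis. The lemma follows. ∎

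*Proof of Proposition 1.* Let $N$ be a large power of two and consider all $n\in(N/2,N]$. Put

$$
L=\log N,\quad \rho=\frac L{\sqrt N},\quad T=8L,\quad M=1+\sum_{i\le N}\min(1,\rho^2\|z_i\|_1^2),\quad H=4ML .
$$

By Lemma A4, it suffices to bound $\Lambda_n$ on $\mathcal B=\{\|\theta-\theta^*\|_\infty\le\rho\}$. Since $\min(1,t^2)\le t^q$, the strong law gives

$$
H=O(N^{1-q/2}L^3)\quad\text{almost surely}. \tag{A3}
$$

Write $Y_i=(1-\xi_i)P_i$, where $\xi_i\sim\mathrm{Bernoulli}(\eta_i^*)$ and $P_i\sim\mathrm{Poi}(\lambda_i^*)$ are independent given $z_i$. Partition $[N]$ into

$$
I_0=\{i:\rho\|z_i\|_1>\tfrac12\},\qquad I_1=\{i\notin I_0:\lambda_i^*\le L^2\},\qquad I_2=\{i\notin I_0:\lambda_i^*>L^2\}.
$$

Then $|I_0|\le4M$. For $i\notin I_0$ and $\|\theta-\theta^*\|_\infty\le2\rho$, both linear predictors lie within one of their true values.

Form a reduced sample by recording the merged outcome for $i\in I_0$, the count $Y_i$ for $i\in I_1$, and the indicator $\xi_i$ for $i\in I_2$. Let $g_i(\cdot\,;\theta)$ be the corresponding mass functions. Let $R_n(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$ for the first $n$ reduced observations.

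**Step 1: the reduced likelihood ratio.** Condition on $z_1,\dots,z_N$. Since $H\ge|I_0|\sqrt T$, Lemma A3 applies to $I_0$. Fix one of its sets $\mathcal C$ and a point $\theta_0\in\mathcal C\cap\mathcal B$. Let $\mathcal D\subset\mathbb C^{2D}$ be the polydisc of radius $2\rho/H$ around $\theta_0$.

For $\zeta\in\mathcal D$ and $i\notin I_0$, let $\psi_i$ and $\phi_i$ be the imaginary parts of the two linear predictors. Both have modulus at most $2\rho\|z_i\|_1/H\le1$, so $g_i(y;\cdot)$ is holomorphic on $\mathcal D$. Moreover,

$$
\sum_{i\notin I_0}\psi_i^2\le\frac{4M}{H^2}\le\frac1{4L^2},\qquad \sum_{i\notin I_0}\phi_i^2\le\frac1{4L^2}.
$$

For real $a$, $\lambda>0$ and $|\psi|\le1$, we have

$$
|1+e^{a+\mathrm i\psi}|\ge(1+e^a)\cos(\psi/2)\ge(1+e^a)e^{-\psi^2},
\qquad
\sum_y|\mathrm{Poi}(y;\lambda e^{\mathrm i\phi})|=e^{\lambda(1-\cos\phi)}.
$$

On $I_1$ the rates have modulus at most $eL^2$, and on $I_2$ no rate appears. Hence $\sum_y|g_i(y;\zeta)|\le\exp(\psi_i^2+eL^2\phi_i^2/2)$ for $i\notin I_0$. The functions $F_y(\zeta)=\prod_{i\notin I_0}g_i(y_i;\zeta)$ therefore satisfy $\sum_y|F_y(\zeta)|\le e$ on $\mathcal D$.

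The polydisc of radius $\rho/H$ around any $\theta\in\mathcal C\cap\mathcal B$ lies in $\mathcal D$. By the mean value property, $F_y(\theta)$ is at most $4^{2D}$ times the average of $|F_y|$ over $\mathcal D$. Thus $\sum_y\sup_{\mathcal C\cap\mathcal B}F_y\le4^{2D}e$. Multiplying by the bound of Lemma A3 and summing over $\mathcal C$ gives

$$
\mathbb E\Big[\sup_{\mathcal B}R_N\ \Big|\ z_1,\dots,z_N\Big]\le CH^{2D}.
$$

Each $R_n(\theta)$ is a martingale in $n$, so $\sup_{\mathcal B}R_n$ is a submartingale. By Doob's inequality, outside an event of probability $L^{-2}$,

$$
\max_{n\le N}\sup_{\mathcal B}\log R_n\le2D\log H+2\log L+C. \tag{A4}
$$

**Step 2: comparison with the full likelihood.** Outside an event of probability $O(1/N)$, the following hold:

- $Y_i\in\mathcal Y_i$ for all $i\in I_0$;
- $P_i>0$ for all $i\in I_2$;
- $\eta_i^*\ge N^{-2}$ whenever $\xi_i=1$.

Let $i\in I_2$ and $\theta\in\mathcal B$. If $\xi_i=1$, then $\eta_i\ge N^{-2}/e$ and $\lambda_i\ge L^2/e$. For large $N$ it follows that

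$$
\frac{f_i(0;\theta)}{f_i(0;\theta^*)}\le\frac{\eta_i+e^{-\lambda_i}}{\eta_i^*}\le\Big(1+\frac1N\Big)\frac{\eta_i}{\eta_i^*}.
$$

If $\xi_i=0$, put $t_i=z_i^\top(\beta-\beta^*)\in[-1,1]$. The full log-likelihood ratio then exceeds the reduced one by

$$
P_it_i-\lambda_i^*(e^{t_i}-1)\le(P_i-\lambda_i^*)t_i-\lambda_i^*t_i^2/4 .
$$

Define

$$
u_i=\mathbf 1\{i\in I_2,\ \xi_i=0\}\sqrt{\lambda_i^*}\,z_i,\qquad
U_n=\sum_{i\le n}u_i\frac{P_i-\lambda_i^*}{\sqrt{\lambda_i^*}},\qquad
\Gamma_n=I+\sum_{i\le n}u_iu_i^\top .
$$

Completing the square and using $\|\beta-\beta^*\|_2\le1$, we obtain

$$
\sup_{\mathcal B}\Lambda_n\le\sup_{\mathcal B}\log R_n+U_n^\top\Gamma_n^{-1}U_n+2. \tag{A5}
$$

**Step 3: the quadratic form.** Let $h_n=u_n^\top\Gamma_n^{-1}u_n=1-\det\Gamma_{n-1}/\det\Gamma_n$. For fixed $N$, the $u_i$ are i.i.d., and $\sum_{i\le n}u_i^\top\Gamma_n^{-1}u_i\le D$. By symmetry, $\mathbb Eh_n\le D/n$.

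Divide $(N/2,N]$ into epochs. A new epoch starts when $\det\Gamma_n$ first exceeds twice its value at the start of the current one. The $h_n$ over each such doubling sum to more than $1/2$. The expected number of epochs is therefore at most $1+2D$.

Condition on all $z_i$ and $\xi_i$, which determine the epochs. Let $m$ be the last index of an epoch. For $n$ in that epoch, the eigenvalues of $\Gamma_n^{-1}\Gamma_m$ are at least one and have product at most two. Hence $U_n^\top\Gamma_n^{-1}U_n\le2\|\Gamma_m^{-1/2}U_n\|_2^2$.

A standardized Poisson variable with rate at least one has fourth moment at most four. Each coordinate of $\Gamma_m^{-1/2}U_m$ is a combination of such independent variables, with squared coefficients summing to at most one. Thus $\mathbb E\|\Gamma_m^{-1/2}U_m\|_2^4\le4D^2$. Applying Doob's inequality in each epoch and then averaging gives

$$
\mathbb P\Big\{\max_{N/2<n\le N}U_n^\top\Gamma_n^{-1}U_n>t\Big\}\le C/t^2 .
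$$

To reach the stated remainder, we sharpen this using $\lambda_i^*>L^2$ on $I_2$. A standardized Poisson variable $\varepsilon$ with such a rate satisfies $\mathbb Ee^{v\varepsilon}\le e^{v^2}$ for $|v|\le L$. The same bound then holds for each coordinate of $\Gamma_m^{-1/2}U_m$. Doob's inequality for the exponentials of these coordinates gives

$$
\mathbb P\Big\{\max_{N/2<n\le N}U_n^\top\Gamma_n^{-1}U_n>t\Big\}\le2D(1+2D)e^{-t/(8D)},\qquad 0<t\le L^2. \tag{A6}
$$

Take $t=16D\log L$. All exceptional probabilities in Steps 1–3 are then $O(L^{-2})$, which is summable over powers of two. The proposition follows from (A3)–(A6) and Borel–Cantelli. ∎

### A3 Proof of Corollary 1

Write $Q^{(k)}$ for the score of the true graph on dataset $k$. We always have $\mathrm{OBS}^{(k)}(\sigma)\ge Q^{(k)}$. By (A2) and Proposition 1 with $q=0$, with probability tending to one,

$$
\mathrm{OBS}^{(k)}(\tau)\le Q^{(k)}+C\log n_k\quad\text{for all }k.
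$$

For at least one $k$ we have $\tau\notin\mathcal L(G^{(k)})$. For this $k$, (A2) gives $\mathrm{OBS}^{(k)}(\tau)\le Q^{(k)}-cn_k$. Summing over $k$ proves part (1).

Under the conditions of part (2), each true graph is the unique maximizer of its score with probability tending to one. This gives graph recovery and removes the terms $C\log n_k$. ∎

### A4 Proof of Theorem 2

Throughout, $L=\log n$, and "with high probability" means with probability tending to one. For $P\sim\mathrm{Poi}(\lambda)$ we use the standard bounds

$$
\mathbb P\{|P/\lambda-1|>t\}\le2e^{-\lambda t^2/3}\ \ (t\le1),\qquad
\mathbb P\{P>2m\}\le e^{-m/3}\ \ (m\ge\lambda),\qquad
\max_y\mathrm{Poi}(y;\lambda)\le C\lambda^{-1/2}.
$$

Both networks begin with $X\sim\mathrm{ZIP}(0,0)$ and $V\sim\mathrm{ZIP}(0,bX)$ for some $b\in(0,1)$. Let $x_v$ be the integer with $v\le e^{bx_v}<e^bv$. Then $\mathbb P\{X=x_v\}=e^{-o(v)}$, and

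$$
\mathrm{Poi}(v;e^{bx_v})\ge s(v)e^{-v(e^b-1-b)}\ge s(v)e^{-b^2v}.
$$

Hence

$$
\mathbb P\{X=x_v,\ V=v\}\ge e^{-bv}\qquad\text{for all large }v. \tag{A7}
$$

#### Proof of part (1)

The response $Y$ will have $r$ zeros, each of conditional probability about $1/n$. A linear function of its parents can single them out, but certain other observations prevent the true graph from doing so. One extra parent removes this obstruction.

**The network.** Let $k=2r$. Choose $\varepsilon\in(0,1/50)$ with $r(1-3\varepsilon)>c_0$, and define

$$
\begin{aligned}
&X\sim\mathrm{ZIP}(0,0),\qquad V\sim\mathrm{ZIP}(0,\varepsilon X),\qquad U\sim\mathrm{ZIP}(-2V,10V),\qquad Z\sim\mathrm{ZIP}(-6\varepsilon V,V),\\
&W_l\sim\mathrm{ZIP}(-Z,\,lU)\quad(1\le l\le k),\qquad R\sim\mathrm{ZIP}(Z-2V,\,(k+1)U),\\
&Y\sim\mathrm{ZIP}(-V,\ V+W_1+\dots+W_k).
\end{aligned}
$$

Let $G'$ be $G^*$ with the edge $R\to Y$ added. Call an observation *high* if $V>(1-5\varepsilon)L$, and *low* otherwise. Given all other variables, the probability that $Y=0$ lies in $[e^{-V}/2,\,2e^{-V}]$.

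**A typical sample.** The following hold with high probability.

**(a)** *Every high observation has $U/e^{10V}\in[\frac12,2]$. The values of $U$ at distinct high observations differ by more than $n$.*

For a high observation, inflation has probability at most $e^{-2V}=o(1/n)$. The expected number of close pairs of non-inflated values is $O(n^{3-5(1-5\varepsilon)})=o(1)$.

**(b)** *A high observation with $Z>0$ has $R=0$ and $W_l/e^{lU}\in[\frac12,2]$ for all $l$. A high observation with $Z=0$ has $W_l\le2e^{lU}$ for all $l$, $R\ge\frac12e^{(k+1)U}$, and $Y>0$.*

With high probability, every positive $Z$ at a high observation is at least $e^V/2\ge4V$. Each unwanted inflation indicator then has probability at most $e^{-2V}$. Also, $\mathbb P\{Z=Y=0\mid V\}\le4e^{-(1+6\varepsilon)V}=o(1/n)$, because $(1+6\varepsilon)(1-5\varepsilon)>1$.

**(c)** *At every low observation, $R$ and all $W_l$ are at most $2\exp\{2(k+1)n^{10(1-5\varepsilon)}\}$.*

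This follows by applying the Poisson upper tail bound twice.

**(d)** *Every observation with $Y=0$ has $V\le3L/2$. At least $r$ of them have $V\ge(1-2\varepsilon)L$.*

The first claim is a union bound. For the second, (A7) gives $\mathbb P\{V=\lceil(1-2\varepsilon)L\rceil,\ Y=0\}\ge cn^{-1+\varepsilon}$.

**(e)** *For each $l$, some observation has $V=\lceil2L\rceil$, $Y>0$, $W_l\ge\frac12e^{lU}$, and $W_{l'}=0$ for all $l'\ne l$.*

When $Z=0$, the $W_l$ are inflated independently with probability $1/2$. By (A7), each observation thus has these properties with probability at least $cn^{-14\varepsilon}$.

**(f)** *For node $Y$ and its true parents, the conclusion of Lemma A4 holds, and $\sum_i\log\{s(Y_i)/f_i(Y_i;\theta^*)\}\le3n$.*

By Lemma A1 and Jensen's inequality, the summands have mean at most $2\log4<3$.

Assume (a)–(f). Among the high observations with $Y=0$, *select* the $r$ with the largest values of $U$. Denote these values by $u_1<\dots<u_r$. By (a), a larger $V$ implies a larger $U$ among high observations. By (d), the selected observations therefore have $(1-2\varepsilon)L\le V\le3L/2$.

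**The true parent set cannot fit the selected zeros.** Take any $\theta$ for the true parent set with $\Lambda_n(\theta)\ge0$, and let $a_i$ be its log-odds at observation $i$. By (f), $\theta-\theta^*=o(1)$ uniformly over such $\theta$. The terms $\log\{s(Y_i)/f_i(Y_i;\theta)\}$ are nonnegative and sum to at most $3n$, so

$$
f_i(Y_i;\theta)\ge e^{-3n}s(Y_i)\qquad\text{for every }i. \tag{A8}
$$

If $Y_i>0$, then $f_i(Y_i;\theta)\le e^{-a_i}s(Y_i)$, and hence $a_i\le3n$. Applying this to the observation in (e) shows that the log-odds coefficient of $W_l$ satisfies

$$
\alpha_l\le8n\exp(-l\,n^{20}/2).
$$

At a selected observation, $W_l\le2\exp(2l\,n^{15})$, so $\alpha_lW_l\le o(1)$. It follows that $a_i\le-(1-o(1))V$. The fitted log-rate there exceeds $n$. Combining these facts with (A8), every selected observation satisfies

$$
f_i(0;\theta)\le n^{-(1-3\varepsilon)},\qquad a_i\ge-4n. \tag{A9}
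$$

**One extra parent fits all of them.** Define $t_0<\dots<t_{k-1}$ by $t_{2m-2}=u_m-n/3$ and $t_{2m-1}=u_m+n/3$ for $m\in[r]$. Add to the log-odds of $\theta$ the linear function

$$
\psi=\sum_{l=1}^k(-1)^{l+1}e^{-(t_0+\dots+t_{l-1})}W_l-e^{-t_0/2}R .
$$

Put $T_l=\exp\sum_{h<l}(U-t_h)$ for $0\le l\le k$, so that $T_0=1$. By (a), at a high observation $U$ is at distance at least $n/3$ from every $t_h$. If exactly $l$ of the $t_h$ lie below $U$, then $T_l\ge e^{n/3}T_{l'}$ for all $l'\ne l$. There are three cases.

- *High, with $Z>0$.* We use (b). The index $l$ is odd exactly at the selected observations, and there $\psi\ge e^{n/3}/4$. If $l=0$, then $|\psi|\le2ke^{-n/3}$. This covers every unselected high observation with $Y=0$. If $l\ge2$ is even, then $\psi<0$.
- *High, with $Z=0$.* Here $Y>0$. If $U<t_0$, then $\psi\le2ke^{-n/3}$. Otherwise $\psi\le2ke^{kU}-\frac12e^{(k+1)U-t_0/2}<0$.
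- *Low.* Since $t_0\ge n^{10(1-2\varepsilon)}/3$, property (c) gives $|\psi|\le1/n$.

Thus every unselected observation has $\psi\le1/n$, and also $\psi\ge-1/n$ if $Y=0$. The derivative $\partial_a\log f(y;a,b)$ lies in $[0,1]$ for $y=0$ and in $[-1,0]$ for $y>0$. The unselected observations therefore lose at most $1$ in total log-likelihood.

At each selected observation, the new probability of zero is at least $1/2$, by (A9). Using (A9) again and taking the supremum over $\theta$, we find

$$
Q_n(G')-Q_n(G^*)\ge2r\{(1-3\varepsilon)L-\log2\}-2-2c_0L>0
$$

for large $n$. ∎

#### Proof of part (2)

Here the counts must have polynomial size. We use an irrational coefficient to generate many distinct points on a convex curve, and we isolate one of them.

**The network.** Choose $\varepsilon\in(0,1/100)$ with $(1-2\varepsilon)(1-\varepsilon)/q>\frac12+6\varepsilon$. With the abbreviation $A=U-\sqrt2\,U'$, define

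$$
\begin{aligned}
&X\sim\mathrm{ZIP}(0,0),\qquad V\sim\mathrm{ZIP}(0,X/10),\\
&U\sim\mathrm{ZIP}(4V,\,2V+\log\sqrt2),\qquad U'\sim\mathrm{ZIP}(4V,\,2V),\\
&W_0\sim\mathrm{ZIP}(qA,A),\qquad W_l\sim\mathrm{ZIP}(10A-W_0,\,(1-l\varepsilon)A)\quad(l=1,2),\\
&Y\sim\mathrm{ZIP}(-40A,\ X/10-\log10).
\end{aligned}
$$

The variables $X,V,Y$ have all moments. The conditional second moments of $U$ and $U'$ given $V$ are bounded. Given $A\ge0$, each $W_l$ is non-inflated with probability at most $2e^{-qA}$ and has rate at most $e^A$. Given $A<0$, its rate is at most one. Hence $\mathbb E[W_l^q\mid A]\le4$, and all eight variables have finite $q$th moments.

Let $G'$ be $G^*$ with edges from $W_0,W_1,W_2$ to $Y$ added.

**An isolated zero.** Put $A_0=(1-\varepsilon)L/q$ and $v=\lfloor\varepsilon L/9.5\rfloor$, so that $n^\varepsilon\asymp e^{9.5v}$. Call an observation a *candidate* if

$$
X=x_v,\quad V=v,\quad|U'-e^{2v}|\le e^v,\quad A\in[A_0,A_0+1),\quad W_0>0,\quad Y=0 .
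$$

Each admissible $U'$ determines one value of $U$. This value lies within $O(e^v)$ of the rate of $U$, so by Stirling's formula its Poisson probability is at least $ce^{-v}$. By (A7), an observation is a candidate with probability at least

$$
c\,e^{-v/10}\cdot e^{-8v}\cdot e^{-v}\cdot n^{\varepsilon-1}\cdot\exp(-e^{1/10}v/10)\ge c\,e^{v/4}/n .
$$

A candidate therefore exists with high probability. Select the first one, and let $A_1$ be its value of $A$. We claim that, with high probability,

$$
|A-A_1|\ge n^{-\varepsilon}/4\quad\text{at every other observation with }W_0>0. \tag{A10}
$$

Only observations with $A\ge A_0-1$ matter. For them, $\mathbb P\{W_0>0\mid U,U'\}\le Cn^{\varepsilon-1}$. Since $\mathbb P\{U'>n^\varepsilon\}\le Cn^{-2\varepsilon}$, with high probability all such observations with $W_0>0$ have $U'\le n^\varepsilon$.

Next, any pair $(u,u')$ possible for a candidate has probability at most $Ce^{-10v}$. Indeed, given $V\ge v$, its probability is at most $e^{-8v}s(u)s(u')$. Given $V<v$, it is at most $\exp(-ce^{2v})$. Conditionally on the index and value of the first candidate, every other observation has mass function at most $2p^*$. The expected number of other observations with the same pair and with $W_0>0$ is thus $O(n^\varepsilon e^{-10v})=o(1)$.

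Finally, consider integers $(m,m')\ne(0,0)$ with $|m'|\le n^\varepsilon$. If $|m-\sqrt2m'|\le1$, then $|m+\sqrt2m'|\le4n^\varepsilon$. Since $|m^2-2m'^2|\ge1$, we get $|m-\sqrt2m'|\ge n^{-\varepsilon}/4$. This proves (A10).

**The perturbation.** Let $\omega=n^{-4\varepsilon}$. Add to the true log-odds of $Y$ the function

$$
\psi=n^{5\varepsilon}\big[-e^{-A_1}W_0+(2+\omega)e^{-(1-\varepsilon)A_1}W_1-e^{-(1-2\varepsilon)A_1}W_2\big].
$$

Now call an observation *high* if $A\ge L/8$, and *low* otherwise. Candidates are high. With high probability, at every high observation either all three $W_l$ vanish, or each equals its rate times $1+e_l$ with $|e_l|\le\omega/10$. This follows from Poisson concentration, because the rates exceed $n^{1/10}$ and each unwanted inflation indicator has probability at most $e^{-10A}\le n^{-5/4}$.

In the second case, with $t=A-A_1$,

$$
\psi=n^{5\varepsilon}e^{(1-\varepsilon)t}\big[(2+\omega)(1+e_1)-e^{\varepsilon t}(1+e_0)-e^{-\varepsilon t}(1+e_2)\big].
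$$

At the selected observation, $\psi\ge n^\varepsilon/2$. Its probability of zero rises from at most $e^{-v/10}+n^{-5}$ to at least $1/2$. The gain in log-likelihood is at least $\varepsilon L/95-O(1)$.

At every other high observation, $\psi\le0$, because (A10) gives $2\cosh(\varepsilon t)\ge2+4\omega$ when $W_0>0$. There is no loss if $Y>0$. If $Y=0$, the loss is at most $\log(1+n^{-5}e^{\lambda^*})$, where $\lambda^*$ is the true rate of $Y$. With high probability, no high observation has both $Y=0$ and $\lambda^*>2L$. These losses therefore total $o(1)$.

It remains to treat the low observations. The coefficients of $\psi$ have modulus at most $3n^{-1/2-\varepsilon}$. With high probability, all low observations have $W_l\le2n^{1/8}$, and hence $|\psi|\le1$. Condition on everything except their responses $Y$. This fixes $\psi$.

The likelihood ratio of these responses has mean one and second moment $\prod_i(1+\chi_i^2)$, where $\chi_i^2$ is the chi-squared divergence at observation $i$. By data processing from the inflation indicator, $\chi_i^2\le C\eta_i^*\psi_i^2$. Since $\eta^*\le\min(1,e^{-40A})$, we have $\mathbb E[\eta^*(W_0+W_1+W_2)^2]<\infty$. Hence $\sum_i\chi_i^2=O_p(n^{-2\varepsilon})$, and this likelihood ratio tends to one in probability.

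The enlarged parent set thus improves on the true parameter by at least $\varepsilon L/95-O_p(1)$. The true parents $X,U,U'$ have finite variance, so by Proposition 1 the true parent set improves on it by only $o(L)$. Therefore

$$
Q_n(G')-Q_n(G^*)\ge\{2\varepsilon/95-6c_0-o_p(1)\}L ,
$$

which is positive with high probability for every $c_0\le\varepsilon/300$. ∎

### A5 Proof of Corollary 2

Sufficiency is Theorem 1(2) with $q=0$.

If $\kappa_n/\log n\not\to\infty$, then $\kappa_n\le c_0\log n$ along a subsequence, for some $c_0$. Lowering the penalty only favors the larger graph. Theorem 2(1) therefore gives failure along this subsequence.

If $\kappa_n/n\not\to0$, then $\kappa_n\ge cn$ along a subsequence. Take $\mathsf X_1\sim\mathrm{ZIP}(0,0)$ and $\mathsf X_2\sim\mathrm{ZIP}(c\mathsf X_1,0)$. By Proposition 1 and the bound $|\partial_a\log f|\le1$, deleting the edge lowers the maximized log-likelihood by at most

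$$
c\sum_ix_1^i+O(\log n)=(c/2+o(1))n\quad\text{almost surely}.
$$

The score thus loses at most $(c+o(1))n$ and saves at least $2cn$ in penalty. The empty graph is eventually preferred along the subsequence. ∎

### A6 Scope of the regularity and moment conditions

**One activating edge violates likelihood regularity.** Let $j$ be the first node, in a topological ordering, that receives an activating edge $h\to j$. All predecessors of $j$ have bounded rates. For $x\ge1$, the event that $\mathsf X_h=x$ and all other predecessors vanish therefore has probability at least $c^x/x!$. On this event, $\mathsf X_j$ is non-inflated with probability at least $c^x$. For every $t>0$,

$$
\mathbb E\big[e^{t\mathsf X_j}\mathbf 1\{\mathsf X_h>0\}\big]\ge\sum_{x\ge1}\frac{c^{2x}}{x!}\exp\big\{(e^t-1)e^{\gamma_j^*+\beta_{jh}^*x}\big\}=\infty .
$$

In particular, the exponential moment condition (R3) of Taskin et al. (2026) fails.

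Now consider the candidate graph whose only edge is $j\to h$, with log-rate coefficient $t>0$. For $y>0$ we have $\log f(y;a,b)\le y\log2-e^b/2$. All other log-likelihood terms are nonpositive, and $\mathbb E\,\mathsf X_h<\infty$. The expected log-likelihood is therefore $-\infty$. The Glivenko–Cantelli requirement in their Assumption 2 thus fails for any parameter space that allows this coefficient to be positive.

**A graphical condition for finite variance.** Suppose that no two activating edges are consecutive. The source of each activating edge then has bounded rate, so all its exponential moments are finite. Every rate satisfies

$$
\lambda_j^*\le\exp\Big\{\gamma_j^*+\sum_{h\in\mathrm{Pa}_j(G^*)}\max(\beta_{jh}^*,0)\,\mathsf X_h\Big\}.
$$

By Hölder's inequality, every rate has finite moments of all orders, and so does every count. Theorem 1(2) then applies with $q=2$ and any $c_0>0$.
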